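# Projection-free Online Learning with Strongly Convex Losses: the Price of an Unknown Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Kretzu proved that Online Frank-Wolfe has regret $O(T^{2/3})$ on strongly convex losses. Unlike the offline Frank-Wolfe method, it must be given the inner product in which its assumptions hold. We determine how far this requirement can be relaxed. Suppose the inner product is known only up to a condition number $\kappa\in[1,\infty]$, and the learner makes one linear optimization call per round. If each loss is revealed in full, the dimension-free minimax regret is $\Theta(\min\{\kappa^{1/3}T^{2/3},\,T^{4/5}\})$. If only a gradient at the played point is revealed, it is $\Theta(\min\{(\kappa T)^{2/3},\,T/\ln^2T\})$. The bounds are tight up to universal constants, and the lower bounds hold for randomized learners and oblivious adversaries. In particular, the $T^{2/3}$ guarantee has no affine-invariant version, and the best such rates are $T^{4/5}$ and $T/\ln^2T$.

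## 1 INTRODUCTION

The Frank-Wolfe method accesses the feasible set only through a linear optimization oracle (LOO), which is often much cheaper than a projection. It is also affine invariant: a single run satisfies its convergence bound in every norm, so the user need not find a good one [8].

Online versions keep the first property and lose the second. The Online Frank-Wolfe method (OFW) of Hazan and Kale [7] has regret $O(T^{3/4})$ on convex losses. Garber and Kretzu [6] obtained $O(T^{2/3})$ on strongly convex losses; see also Wan and Zhang [13]. These methods all build quadratic models from a given inner product. Recently, Sinha [11], Weibel et al. [14] and Aggarwal [1] proved that $T^{3/4}$ is optimal for convex losses. In those lower bounds, too, the learner knows the inner product.

For strongly convex losses one may hope to do without this knowledge, because Follow the Leader needs no regularizer and has logarithmic regret in every norm. Suppose the losses are Lipschitz and strongly convex in the norm $\sqrt{x^\top Ax}$, where $A$ is unknown and $I\preceq A\preceq\kappa I$. The theorem of [6] then gives $O(\kappa T^{2/3})$. We find the optimal bound for every $\kappa$ (Table 1). To our knowledge, no lower bound that grows with $\kappa$, and no dimension-free sublinear upper bound for $\kappa=\infty$, has been published for this problem.

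**Table 1:** Dimension-free regret with one LOO call per round.

| REFERENCE | FEEDBACK | STRONG CONVEXITY? | $\kappa$ | REGRET |
|---|---|---|---|---|
| [7]; [1, 11, 14] | either | no | $1$ | $\Theta(T^{3/4})$ |
| [6] | gradient | yes | finite | $O(\kappa T^{2/3})$ |
| Theorem 1 | full | yes | any | $\Theta(\min\{\kappa^{1/3}T^{2/3},T^{4/5}\})$ |
| Theorem 2 | gradient | yes | any | $\Theta(\min\{(\kappa T)^{2/3},T/\ln^2T\})$ |

At $\kappa=1$ the two kinds of feedback are equally good, and OFW is optimal. They separate as $\kappa$ grows. Our results also strengthen the message of [6] that strong convexity helps. With full information and $\kappa=\infty$, it reduces the regret from $T^{1-o(1)}$ to $T^{4/5}$ (Remark 1).

The exponent $4/5$ arises as follows. Average regret $\epsilon$ requires about $1/\epsilon$ updates. With a known norm, each update averages about $\epsilon^{-2}$ oracle answers. The growth of a Lipschitz, strongly convex function lies between the squared norm and the norm, so the losses reveal the norm only up to a square root. This raises the cost of an update to $\epsilon^{-4}$. The function $\sum_i|x_i|^{3/2}$ on the $\ell_1$ ball shows that the ambiguity is real: it is Lipschitz in $\ell_2$ and strongly convex in $\ell_{4/3}$. With gradient feedback the curvature can be concealed altogether, and only a logarithmic gain from averaging over many time scales remains.

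Several ingredients come from earlier work. A path of vertices with threshold losses is used in [11], and a sparsity cost paid repeatedly over phases in [1]. Thresholds also govern the oracle-based learners of Assos et al. [3], and their logarithmic Hilbert-space factorization is classical [9]. The comparison of past and future averages in Section 4 is a form of the discrete Hilbert transform, which Fishelson and Mohri [5] use for calibration.

## 2 PRELIMINARIES

### 2.1 Online Convex Optimization With An Unknown Norm

We write $\|x\|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $\|x\|_A=\sqrt{x^\top Ax}$. An instance consists of:

- compact convex sets $\mathcal K\subseteq\mathcal X\subset\mathbb R^n$, the feasible set and the domain of the losses;
- a matrix $I\preceq A\preceq\kappa I$, where for $\kappa=\infty$ any $A\succ0$ is allowed;
- losses $f_1,\dots,f_T:\mathcal X\to\mathbb R$ that are $G$-Lipschitz in $\|\cdot\|_A$ and $\alpha$-strongly convex, meaning that $f_t-\frac\alpha2\|\cdot\|_A^2$ is convex.

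The learner knows $T\ge2$, $G$, $\alpha$, $\kappa$, $\mathcal X$ and one point of $\mathcal K$. It does not know $A$ or $\mathcal K$. In round $t$ it must play a point $x_t\in\mathcal K$. It then receives feedback and may make one LOO call, which maps any vector $c_t$ to a minimizer of $c_t^\top x$ over $\mathcal K$. Other computation is unrestricted.

In the *full-information setting* the feedback is the function $f_t$. The separate domain $\mathcal X$ ensures that this does not reveal $\mathcal K$. In the *gradient setting* the feedback is $f_t(x_t)$ and a subgradient $g_t$ at $x_t$ with $\|g_t\|_{A^{-1}}\le G$. This is all that OFW needs.

The regret is
$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
The *minimax regret* is the infimum over randomized learners of the supremum of $\mathbb E[\mathcal R_T]$ over instances, in all dimensions, fixed before play. Our algorithms are deterministic, so their bounds also hold against adaptive adversaries.

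### 2.2 Additional Notation And Tools

Replacing $f_t(x)$ by $af_t(x/\lambda)$ and dilating the sets maps $(G,\alpha)$ to $(aG/\lambda,a\alpha/\lambda^2)$ and multiplies the regret by $a$. The minimax regret is therefore proportional to $G^2/\alpha$.

For upper bounds we take $G=\alpha=1$. Then $\mathcal X$ has $A$-diameter at most $2$, since along a segment the slope of a loss grows at rate at least $1$ and stays in $[-1,1]$. For lower bounds it suffices to have $G=O(1)$, $\alpha=\Omega(1)$ and $I\preceq A\preceq2\kappa I$. Indeed, capping the eigenvalues at $\kappa$ changes the norm by a factor of at most $\sqrt2$. All implicit constants are universal.

If $\Psi$ is $S$-strongly convex on a convex set and has minimizer $x^*$ there, then on that set
$$\Psi(x)\ge\Psi(x^*)+\tfrac S2\|x-x^*\|_A^2.\tag{1}$$

The orthonormal *Haar basis* of $\mathbb R^W$, for $W$ a power of two, has $1+\log_2W$ levels. One level is the constant vector. The others consist of the wavelets supported on the dyadic intervals of length $2,4,\dots,W$. We write $|\chi|$ for the support size of a basis vector $\chi$, whose nonzero entries are $\pm|\chi|^{-1/2}$. In each level:

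- **(H1)** a coordinate vector has one nonzero coefficient, whose square is $1/|\chi|$;
- **(H2)** the indicator of a prefix has at most one nonzero coefficient, whose square is at most $|\chi|$.

The next lemma is a primal-dual form of the known $\epsilon^{-2}$ LOO bound for nonsmooth problems [2, 12]. It is proved in the appendix.

**Lemma 1.** *Let $\Phi$ be a known continuous convex function on $\mathcal X$. Let $Q\succ0$ be a known matrix for which $\mathcal X$ has $Q$-diameter at most $2$, and let $\Lambda>0$. With $q$ LOO calls one can find $x\in\mathcal K$, $y\in\mathcal X$ and an affine function $\ell$, which is $\Lambda$-Lipschitz in $\|\cdot\|_Q$ and nonpositive on $\mathcal K$, such that*
$$\Phi(y)+\Lambda\|y-x\|_Q\le\min_{\mathcal X}(\Phi+\ell)+2\Lambda/\sqrt q.$$

### 2.3 A Hidden Path

Both lower bounds use the same family of feasible sets. Let $W,M$ be powers of two and let $\mu\in(0,1]$, with $W(M-1)\ge T$ and $M\mu^2\le4$. Split $[WM]$ into $M$ consecutive *groups* of length $W$. The group of $k$ is $b(k)=\lceil k/W\rceil$.

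For a large integer $N$, the coordinates are indexed by $Y\sqcup Z$. Here $Y=[WM]\times[N]$, and $Z$ is the set of nonempty strings of length at most $M$ over $[N]$. Draw independent uniform *labels* $\sigma_1,\dots,\sigma_{WM},\tau_1,\dots,\tau_M\in[N]$. Let $e_k$ be the unit vector of the coordinate $(k,\sigma_k)$, and $e'_b$ that of the coordinate $\tau_1\cdots\tau_b$. We call these coordinates *hidden*. Define
$$v_0=0,\qquad v_k=e_k+\mu\sum_{b\le b(k)}e'_b\quad(k\in[T]),\qquad v_{T+1}=u=\mu\sum_{b\le M}e'_b.$$
For a small $\rho\in(0,1]$, put $r_k=\rho(1-\frac k{T+1})$ and
$$\mathcal K=\operatorname{conv}\bigcup_{k=0}^{T+1}(v_k+r_k\mathcal B).$$
On a query $c\neq0$ the LOO returns $v_k-r_kc/\|c\|$, where $k$ is the first minimizer of $c^\top v_k-r_k\|c\|$. On $c=0$ it returns $0$, which is also the given feasible point.

The domain $\mathcal X$ is $\rho\mathcal B$ plus the convex hull of the points $v_k$ over *all* choices of labels. It does not depend on the labels, and $\|x\|\le4$ on it.

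Let $E_t$ be the list of coordinates $(e_k)_{k<t},(e'_b)_{b\le b(t)}$, and let $\mathcal C_t=\operatorname{conv}\{v_0,\dots,v_{t-1}\}$. The vector
$$s_t=\mu^{-1}e'_{b(t)}-\sum_{k<t,\ b(k)=b(t)}e_k$$
is determined by $E_t$. It satisfies $s_t^\top v_k=0$ for $k<t$ and $s_t^\top v_k=1$ for $k\ge t$.

The following lemma, proved in the appendix, rests on the fact that a learner can advance only one vertex per round.

**Lemma 2.** *Let $0<\gamma\le\gamma_0:=1/(4\mu^{-1}+4\sqrt W)$. There are $\rho\le\gamma$ and $N$ for which the following holds. Let $f_t(x)=h_t(x)-\Gamma s_t^\top x$, where $\Gamma>0$, $h_t\ge0$ and $h_t(u)\le\Gamma/4$. Suppose the feedback in round $t$ is determined by $x_t$ and $E_t$ whenever $x_t$ is within Euclidean distance $\gamma$ of $\mathcal C_t$. Then for every learner, some choice of labels gives $\mathbb E[\mathcal R_T]\ge\Gamma T/4$.*

To define the norm, take a Haar basis on the vectors $e_k$ of each group, and one on $e'_1,\dots,e'_M$. We call their members $Y$-vectors and $Z$-vectors respectively. Given weights $\beta_\chi\in[0,\kappa]$, set
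$$H=\sum_\chi\beta_\chi\chi\chi^\top,\qquad A=I+H.\tag{2}$$
Then $I\preceq A\preceq2\kappa I$. For $g$ supported on the hidden coordinates,
$$\|g\|_{A^{-1}}^2=\sum_\chi\frac{(\chi^\top g)^2}{1+\beta_\chi}.$$

## 3 FULL-INFORMATION SETTING

Algorithm 1 follows the leader in blocks. Variant (a) relaxes the constraint to accumulated affine penalties. Variant (b) fits a norm to the observed losses.

> **Algorithm 1: Blocked leader** (for $G=\alpha=1$)
>
> The block lengths are $K_m=\lceil\kappa\rceil m^2$ in (a) and $K_m=m^4$ in (b). Let $S_m=K_1+\dots+K_m$, and let $F_m$ be the sum of the losses in block $m$.
>
> Play the given point $x_1$ in block 1, and set $\Phi_2=F_1$. For $m=2,3,\dots$:
>
> 1. In (a), set $Q=I$ and $\Lambda=\sqrt\kappa K_m$. In (b), set $\Lambda=S_{m-1}$ and choose any $Q\succ0$ in whose norm all past losses are $1$-Lipschitz and $1$-strongly convex on $\mathcal X$.
> 2. Apply Lemma 1 to $\Phi_m$ with $q=K_{m-1}$, obtaining $x_m,y_m,\ell_m$.
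> 3. Play $x_m$ throughout block $m$.
> 4. Set $\Phi_{m+1}=\Phi_m+F_m+\ell_m$ in (a), and $\Phi_{m+1}=\Phi_m+F_m$ in (b).

In (b) a suitable $Q$ exists because $A$ is one. In both variants $\mathcal X$ has $Q$-diameter at most $2$.

As in [1], we run two copies that play their blocks alternately. Each copy then has at least $K_{m-1}$ idle rounds before its block $m$, during which it makes one call per round.

**Theorem 1.** *For all $T\ge2$ and $\kappa\in[1,\infty]$, the minimax regret in the full-information setting is*
$$\Theta\Big(\frac{G^2}{\alpha}\min\{\kappa^{1/3}T^{2/3},\ T^{4/5}\}\Big).$$

### 3.1 Proof of Theorem 1

**Lemma 3.** *Variant (a) has regret $O(\kappa^{1/3}T^{2/3})$ if $\kappa\le T$. Variant (b) has regret $O(T^{4/5})$ for every $A\succ0$.*

*Proof.* It suffices to treat one copy. Fix $m\ge2$ and write $S=S_{m-1}$. In $\|\cdot\|_A$, the function $\Phi_m$ is $S$-strongly convex and $F_m$ is $K_m$-Lipschitz, even if the last block is cut short. By (1), any $S$-strongly convex $\Psi$ with minimizer $y^*$ satisfies
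$$\min(\Psi+F_m)\ge\Psi(y^*)+F_m(y^*)-\frac{K_m^2}{2S}.\tag{3}$$

*Variant (a).* Minima are over $\mathcal X$. Let $\Psi=\Phi_m+\ell_m$ and $\delta=2\Lambda/\sqrt{K_{m-1}}$. Since $\ell_m(x_m)\le0$, Lemma 1 gives
$$\Psi(y_m)\le\Phi_m(y_m)+\Lambda\|y_m-x_m\|\le\Psi(y^*)+\delta.\tag{4}$$
By (1),
$$K_m\|y_m-y^*\|_A\le K_m\sqrt{2\delta/S}\le\delta+\frac{K_m^2}{2S}.$$
Also, $F_m$ is $\Lambda$-Lipschitz in the Euclidean norm. Hence
$$F_m(y^*)\ge F_m(x_m)-\Lambda\|y_m-x_m\|-\delta-\frac{K_m^2}{2S}.$$
Insert this and the second inequality of (4) into (3). The terms $\Lambda\|y_m-x_m\|$ cancel, leaving
$$\min\Phi_{m+1}\ge\min\Phi_m+F_m(x_m)-2\delta-K_m^2/S.$$
The error $2\delta+K_m^2/S$ is $O(\kappa m)$. For the first block, $\min\Phi_2\ge F_1(x_1)-2K_1$. There are $B=O((T/\kappa)^{1/3})$ blocks, and $\Phi_{B+1}\le\sum_mF_m$ on $\mathcal K$. Telescoping bounds the regret by $O(\kappa B^2)=O(\kappa^{1/3}T^{2/3})$.

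*Variant (b).* Minima are now over $\mathcal K$. The function $\Phi_m$ is $\Lambda$-Lipschitz in $\|\cdot\|_Q$, so Lemma 1 gives
$$\Phi_m(x_m)\le\min\Phi_m+2S/\sqrt{K_{m-1}}.$$
By (1), $x_m$ is within $A$-distance $2K_{m-1}^{-1/4}$ of the minimizer. Applying (3) with $\Psi=\Phi_m$,
$$\min\Phi_{m+1}\ge\min\Phi_m+F_m(x_m)-2K_mK_{m-1}^{-1/4}-\frac{K_m^2}{2S}.$$
The error is $O(m^3)$ and there are $O(T^{1/5})$ blocks. Telescoping gives $O(T^{4/5})$. ∎

For the lower bound we use one public function that is strongly convex in all the candidate norms at once.

**Lemma 4.** *If $\kappa\le T^{2/5}$, the minimax regret with full information is $\Omega(\kappa^{1/3}T^{2/3})$.*

*Proof.* Let $\epsilon=(\kappa/T)^{1/3}$. In Section 2.3 take
$$W\in[\kappa\epsilon^{-2},2\kappa\epsilon^{-2}),\qquad M\in[2/\epsilon,4/\epsilon),\qquad\mu=\epsilon,\qquad\gamma=\gamma_0.$$
Then $W(M-1)\ge T$ and $M\mu^2\le4\epsilon$. The assumption on $\kappa$ gives $W\ge\kappa^2$.

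In (2), set $\beta_\chi=\kappa(|\chi|/W)^{3/4}$ for $Y$-vectors and $\beta_\chi=0$ for $Z$-vectors. Over the levels of a group,
$$\sum_{\text{levels}}(|\chi|/W)^{1/4}\le1+(1-2^{-1/4})^{-1}<8.\tag{5}$$
Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(r)=(|r|+1/W)^{-1/2}$. Let
$$h(x)=\tfrac12\|x\|^2+\sum_{i\in Y}\psi(x_i),\qquad f_t(x)=h(x)-8\epsilon\,s_t^\top x.$$
The whole function $f_t$ is determined by $E_t$. Moreover $h\ge0$ and $h(u)=M\mu^2/2\le2\epsilon$. Lemma 2 therefore gives expected regret at least $2\epsilon T$.

It remains to check the assumptions on the losses. Every $x\in\mathcal X$ has the form $x'+w$, with $\sum_{i\in Y}|x_i'|\le1$ and $\|w\|\le W^{-1/2}$.

*Lipschitz continuity.* We have $|\psi'(r)|\le2\sqrt{|r|}$, and $\psi'$ is $\sqrt W$-Lipschitz. Thus
$$\|\nabla h(x)\|_{A^{-1}}\le\|\nabla h(x)\|\le4+2+1.$$
By (H2) and (5), $\|s_t\|_{A^{-1}}\le\mu^{-1}+\sqrt{8W/\kappa}\le5/\epsilon$. So $f_t$ is $47$-Lipschitz.

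*Strong convexity.* Let $\chi$ be a $Y$-vector with support $D$. Then $\sum_{i\in D}(|x_i|+1/W)\le3$, so $\sum_{i\in D}1/\psi''(x_i)\le\sqrt{3|\chi|}$. For any direction $d$, the Cauchy-Schwarz inequality gives
$$\beta_\chi(\chi^\top d)^2\le\frac{\beta_\chi\sqrt{3|\chi|}}{|\chi|}\sum_{i\in D}\psi''(x_i)d_i^2=\frac{\sqrt3\,\kappa}{\sqrt W}\Big(\frac{|\chi|}W\Big)^{1/4}\sum_{i\in D}\psi''(x_i)d_i^2.$$
Supports within a level are disjoint. Summing over $\chi$ and using (5) and $W\ge\kappa^2$, we get $H\preceq14(\nabla^2h(x)-I)$. Hence $\nabla^2f_t\succeq A/14$ on $\mathcal X$. ∎

*Proof of Theorem 1.* For $\kappa\le T^{2/5}$, combine variant (a) with Lemma 4. For larger $\kappa$, use variant (b), and apply Lemma 4 with $T^{2/5}$ in place of $\kappa$. ∎

## 4 GRADIENT SETTING

For small $\kappa$, OFW with a retuned step size is optimal. For large $\kappa$ we use Algorithm 2, which feeds a single stream of oracle answers to $O(\ln T)$ Frank-Wolfe iterates with different step sizes. It uses no norm and does not need $G$, $\alpha$ or $\mathcal X$.

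> **Algorithm 2: Multiscale Online Frank-Wolfe** (for $T\ge16$)
>
> Let $J$ be the largest integer with $2^{J+2}\le\log_2T$. For $0\le j\le J$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$. Let $K=\sum_{j=0}^J8^j$ and $B=\lfloor T/K\rfloor$.
>
> For each $i\in\bigcup_jI_j$, set $\eta_i=2/(2^i+1)$, $d^i=0$ and $z^i=x_1$, the given point. For $m=1,\dots,B$:
>
> 1. For $j=0,\dots,J$, play $x_m^j=2^{-j}\sum_{i\in I_j}z^i$ for $8^j$ rounds. Let $g_m^j$ be the sum of the subgradients received.
> 2. For all $j$ and $i\in I_j$, set $d^i\leftarrow(1-\eta_i)d^i+\eta_i2^{-j}g_m^j$.
> 3. Call the LOO on $c_m=\sum_id^i$, obtaining $v_m$.
> 4. For all $i$, set $z^i\leftarrow(1-\eta_i)z^i+\eta_iv_m$.
>
> Play $x_1$ in any remaining rounds.

**Theorem 2.** *For all $T\ge2$ and $\kappa\in[1,\infty]$, the minimax regret in the gradient setting is*
$$\Theta\Big(\frac{G^2}{\alpha}\min\Big\{(\kappa T)^{2/3},\ \frac T{\ln^2T}\Big\}\Big).$$

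### 4.1 Proof of Theorem 2

The first lemma adapts the analysis of [6]. It is proved in the appendix.

**Lemma 5.** *If $\kappa\le T$, OFW with suitable step sizes has regret $O((\kappa T)^{2/3})$.*

In Algorithm 2, the point $x_m^j$ averages past oracle answers with the weights
$$p_j(k)=2^{-j}\sum_{i\in I_j}\eta_i(1-\eta_i)^k,\qquad k\ge0.$$
We will compare it with the same average of *future* answers. The next lemma lets us charge the difference at level $j$ to the strong convexity term at level $j-1$. Put $\hat p_j(\omega)=\sum_{k\ge0}p_j(k)e^{-\mathrm i\omega(k+1/2)}$.

**Lemma 6.** *For $j\ge1$ and $|\omega|\le\pi$, we have $2|\operatorname{Im}\hat p_j(\omega)|\le12\cdot2^{-j}|\hat p_{j-1}(\omega)|$.*

*Proof.* The case $\omega=0$ is trivial, and by symmetry we may take $\omega>0$. Summing the geometric series shows that $\hat p_j$ is the average over $i\in I_j$ of
$$a_i=\frac1{\cos(\omega/2)+\mathrm i\,2^i\sin(\omega/2)}.$$
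With $\lambda_i=2^i\sin(\omega/2)$, we have $\max\{1,\lambda_i^2\}\le|a_i|^{-2}\le1+\lambda_i^2$. Hence $|\operatorname{Im}a_i|=\lambda_i|a_i|^2\le\min\{\lambda_i,1/\lambda_i\}$.

Let $\lambda=\lambda_{2^j}$. We claim that
$$\sum_{i\in I_j}|\operatorname{Im}a_i|\le3\min\{1,1/\lambda\}.$$
If $\lambda\ge1$, the sum is at most $2/\lambda$. Otherwise it is at most $2r+1/r\le3$, where $r\in(1/2,1]$ is $\lambda$ times a power of two.

For $i\in I_{j-1}$ we have $|a_i|\ge\min\{1,1/\lambda\}/\sqrt2$. All the $a_i$ lie in one quadrant, so $|\hat p_{j-1}|\ge\frac12\min\{1,1/\lambda\}$. Comparing the two bounds proves the lemma. ∎

**Lemma 7.** *Algorithm 2 has regret $O(T/\ln^2T)$ for every $A\succ0$.*

*Proof.* Fix $x^*\in\mathcal K$. Let $w_m=v_m-x^*$ for $1\le m\le B$, and $w_m=0$ for all other integers $m$. Define
$$(U_jw)_m=\sum_{k\ge0}p_j(k)w_{m-1-k},\qquad(V_jw)_m=\sum_{k\ge0}p_j(k)w_{m+k}.$$
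Let $y_m^j=x^*+(V_jw)_m$, which lies in $\mathcal K$.

Step 2 gives $c_m=\sum_j\sum_{m'\le m}p_j(m-m')g^j_{m'}$. Exchanging sums and using the optimality of $v_m$,
$$\sum_j\sum_{m=1}^B(g_m^j)^\top(y_m^j-x^*)=\sum_{m=1}^Bc_m^\top(v_m-x^*)\le0.$$
Let $D_j=\sum_{m=1}^B\|x_m^j-x^*\|_A^2$. By strong convexity and $\|g_m^j\|_{A^{-1}}\le8^j$, the regret against $x^*$ is at most
$$2K+\sum_{j=0}^J8^j\Big(\sum_{m=1}^B\|x_m^j-y_m^j\|_A-\frac{D_j}2\Big).\tag{6}$$

For sequences, write $\|w\|_{\ell_2}^2=\sum_{m\in\mathbb Z}\|w_m\|_A^2$. The Fourier multipliers of $U_j$ and $V_j$ are $e^{-\mathrm i\omega/2}\hat p_j$ and $e^{-\mathrm i\omega/2}\overline{\hat p_j}$. Lemma 6 and Parseval's identity, applied in an $A$-orthonormal basis, give
$$\|(U_j-V_j)w\|_{\ell_2}\le12\cdot2^{-j}\|U_{j-1}w\|_{\ell_2}\qquad(j\ge1).\tag{7}$$

Next we bound the boundary effects. Every $\eta_i$ is at least $T^{-1/2}$; put $\xi=1-T^{-1/2}$. Then:

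- for $m\le0$, $(U_jw)_m=0$;
- for $1\le m\le B$, $x_m^j-x^*-(U_jw)_m=\sum_{k\ge m-1}p_j(k)(x_1-x^*)$, which has $A$-norm at most $2\xi^{m-1}$;
- for $m>B$, $\|(U_jw)_m\|_A\le2\xi^{m-1-B}$.

Hence $\|U_jw\|_{\ell_2}\le\sqrt{D_j}+4T^{1/4}$. By (7) and Cauchy-Schwarz, for $j\ge1$,
$$\begin{aligned}\sum_{m=1}^B\|x_m^j-y_m^j\|_A&\le\sqrt B\,\|(U_j-V_j)w\|_{\ell_2}+2\sqrt T\\&\le12\cdot2^{-j}\sqrt{BD_{j-1}}+26T^{3/4}\\&\le\frac{D_{j-1}}{16}+576\cdot4^{-j}B+26T^{3/4}.\end{aligned}$$
In (6), the resulting term $8^jD_{j-1}/16$ cancels against $-8^{j-1}D_{j-1}/2$. For $j=0$ the sum of distances is at most $2B$. So the regret is $O(2^JB+KT^{3/4})$.

Finally, $B\le T/8^J$, $2^J>\frac18\log_2T$ and $K=O(\ln^3T)$, which gives the claim. ∎

For the lower bound we split the hidden quadratic form into a revealed part and an unrevealed part. Near the points the learner can reach, we replace the unrevealed part by a Euclidean quadratic.

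**Lemma 8.** *The minimax regret in the gradient setting is $\Omega(\min\{(\kappa T)^{2/3},T/\ln^2T\})$.*

*Proof.* Let $L=4+\log_2T$. Decrease $\kappa$ to $\max\{1,\sqrt T/L^3\}$ if it is larger, and set $\epsilon=(\kappa^2/T)^{1/3}$. Then $\epsilon\le1$ and $\epsilon L^2=O(1)$, and it suffices to prove a lower bound of $\Omega(\epsilon T)$. Take
$$W\in[\kappa\epsilon^{-2},2\kappa\epsilon^{-2}),\qquad M\in[2\kappa/\epsilon,4\kappa/\epsilon),\qquad\mu=\epsilon/\sqrt\kappa.$$
Then $W(M-1)\ge T$, $M\mu^2\le4\epsilon$ and $WM\le8T$. In particular, each Haar basis has at most $L$ levels.

Let $\theta=\epsilon/L$, $\nu=\epsilon/\kappa$ and $\gamma=\min\{\gamma_0,\nu/4\}$. In (2), set
$$\beta_\chi=\min\{\kappa,\theta|\chi|\}\ \text{ for $Y$-vectors},\qquad\beta_\chi=\min\Big\{\kappa,\frac\theta{\mu^2|\chi|}\Big\}\ \text{ for $Z$-vectors}.$$
Fix $t$, and let $P$ be the coordinate projection onto $E_t$. We need three estimates.

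*(i) Dual norms.* Let $g$ be the indicator of a prefix of a group. By (H2) and (H1) respectively,
$$\|g\|_{A^{-1}}^2\le\frac{3W}\kappa+\frac L\theta,\qquad\|\mu^{-1}e'_b\|_{A^{-1}}^2\le\frac1{\kappa\mu^2}+\frac L\theta.$$
Both bounds are $O(\epsilon^{-2})$, because $L/\theta=L^2/\epsilon$. In particular, $\|s_t\|_{A^{-1}}=O(1/\epsilon)$.

*(ii) Size of the domain.* Let $v$ be one of the points $v_k$, for any choice of labels. On the true hidden coordinates in $Y$, it is zero or a coordinate vector. On those in $Z$, it is $\mu$ times a prefix indicator, because $Z$ is indexed by strings. The same holds for $Pv$.

By (H1) and (H2), both $\|v\|_H^2$ and $\|Pv\|_H^2$ are at most $2L\theta=2\epsilon$. Since $\sqrt\kappa\rho\le\epsilon$, it follows that $\|Px\|_H$ and $\|x-Px\|_H$ are $O(\sqrt\epsilon)$ on $\mathcal X$.

*(iii) Truncation.* We claim that for every $d$, both $\|Pd\|_H$ and $\|d-Pd\|_H$ are $O(\epsilon^{-1/2})\|d\|_A$. If $E_t$ does not split the support of $\chi$, then $\chi^\top Pd$ equals $0$ or $\chi^\top d$. At most $2L$ supports are split.

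- For a split $Y$-vector, $|\chi|^{1/2}P\chi$ is a signed sum of at most four prefix indicators. By (i), $(\chi^\top Pd)^2=O(\epsilon^{-2})\|d\|_A^2/|\chi|$.
- For a split $Z$-vector, (i) gives $(\chi^\top Pd)^2\le|\chi|\max_b(d^\top e'_b)^2=O(\epsilon^{-2})\mu^2|\chi|\,\|d\|_A^2$.

In both cases $\beta_\chi(\chi^\top Pd)^2=O(\theta\epsilon^{-2})\|d\|_A^2$. Summing gives $\|Pd\|_H^2\le\|d\|_H^2+O(1/\epsilon)\|d\|_A^2$. The bound for $d-Pd$ follows by the triangle inequality.

*The losses.* Let $\phi(w)=\kappa\|w\|^2$ for $\|w\|\le\nu$, and $\phi(w)=\kappa(2\nu\|w\|-\nu^2)$ otherwise. This function is convex and $2\epsilon$-Lipschitz in the Euclidean norm. Define
$$\begin{aligned}\Xi(w)&=\phi(w)+\max\{\kappa\nu^2/2,\ \phi(w)+\|w\|_H^2\},\\ h_t(x)&=\tfrac12\|x\|^2+\|Px\|_H^2+\Xi(x-Px),\\ f_t(x)&=h_t(x)-84\epsilon\,s_t^\top x.\end{aligned}$$
The learner receives a subgradient of $f_t$ viewed as a function on $\mathbb R^n$.

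*Strong convexity.* The function $\Xi-\|\cdot\|_H^2$ is convex on the ball $\|w\|<\nu$, because $H\preceq\kappa I$. On the open set $\|w\|>\nu/\sqrt2$ it equals $2\phi$. It is thus locally convex everywhere, and hence convex. Moreover,
$$\|Px\|_H^2+\|x-Px\|_H^2-\tfrac12\|x\|_H^2=\tfrac12\|2Px-x\|_H^2.$$
Therefore $f_t-\frac12\|\cdot\|_A^2$ is convex.

*Lipschitz continuity.* At $x\in\mathcal X$, the derivative of $\|Px\|_H^2$ in direction $d$ has absolute value at most $2\|Px\|_H\|Pd\|_H$. By (ii) and (iii), this is $O(\|d\|_A)$. The same argument applies to $\|x-Px\|_H^2$. The remaining terms are controlled by (i), by $\|x\|\le4$ and by the Lipschitz bound for $\phi$. So every subgradient of $f_t$ at a point of $\mathcal X$ has dual norm $O(1)$.

*Feedback and regret.* The projection $P$ fixes $\mathcal C_t$ pointwise. If $x_t$ is within distance $\gamma$ of $\mathcal C_t$, then $\|x-Px\|<\nu/2$ in a neighborhood of $x_t$. In that neighborhood,
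$$\Xi(x-Px)=\kappa\|x-Px\|^2+\kappa\nu^2/2.$$
The form $\|Px\|_H^2$ involves only the coordinates in $E_t$, with coefficients that do not depend on the labels. Thus near $x_t$ the loss is a quadratic determined by $E_t$.

Finally, $\|u\|^2\le4\epsilon$. By (ii), $\|Pu\|_H^2\le2\epsilon$ and $\|u-Pu\|_H^2\le8\epsilon$. Also $\phi(u-Pu)\le4\epsilon$ and $\kappa\nu^2/2\le\epsilon$. Hence $h_t(u)\le21\epsilon$, and Lemma 2 gives expected regret at least $21\epsilon T$. ∎

*Proof of Theorem 2.* Lemma 8 is the lower bound. For the upper bound, use the better of Lemmas 5 and 7. If $T<16$, the trivial bound $2T$ suffices. ∎

**Remark 1.** Setting $h_t=0$ in Lemma 8 gives $O(1)$-Lipschitz linear losses, on a domain of $A$-diameter $O(1)$, that are determined by $E_t$. So for $\kappa=\infty$, merely convex losses force regret $\Omega(T/\ln^2T)$ even with full information. The polynomial rate of Theorem 1 is therefore due to strong convexity.

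**Remark 2.** Indexing $Z$ by strings makes the dimension exponential. This is used only in estimate (ii), and only for points outside $\mathcal K$. Indexing $e'_b$ by $(b,\tau_b)$ instead gives dimension polynomial in $T$. Lemma 4 is then unchanged. Lemma 8 remains valid if the assumptions on the losses are required only on $\mathcal K$, as in [6].

## 5 DISCUSSION

The $T^{2/3}$ rate of [6] is attainable exactly when the condition number $\kappa$ is bounded. With gradient feedback, no method improves on retuned OFW by more than a constant factor until the regret reaches $T/\ln^2T$. With full information, the losses reveal enough geometry to cap the regret at $T^{4/5}$, and no smaller cap is possible.

Our results count oracle calls. Algorithm 2 is also computationally cheap, but Algorithm 1 minimizes over $\mathcal X$, and variant (b) must find a matrix consistent with the past losses. Whether $T^{4/5}$ can be attained efficiently remains open. We have also not determined the optimal dependence on the dimension, or on the diameter of $\mathcal K$ when it is much smaller than $G/\alpha$.

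## A MISSING PROOFS

### A.1 Proof of Lemma 1

Change coordinates so that $Q=I$, and start from $\lambda_1=0$. For $i=1,\dots,q$:

- let $y_i$ minimize $\Phi(z)+\lambda_i^\top z$ over $\mathcal X$;
- let $v_i$ maximize $\lambda_i^\top z$ over $\mathcal K$, using one LOO call;
- let $\lambda_{i+1}$ be the projection of $\lambda_i+\frac\Lambda{2\sqrt q}(y_i-v_i)$ onto $\Lambda\mathcal B$.

Each function $\ell_i(z)=\lambda_i^\top(z-v_i)$ is $\Lambda$-Lipschitz and nonpositive on $\mathcal K$. Let $x,y,\ell$ be the averages of the $v_i,y_i,\ell_i$ respectively.

Since $\|y_i-v_i\|\le2$, the regret bound of online gradient ascent [15] gives
$$\sum_i(\lambda-\lambda_i)^\top(y_i-v_i)\le2\Lambda\sqrt q\qquad\text{for all }\lambda\in\Lambda\mathcal B.$$
Maximizing over $\lambda$ and using the convexity of $\Phi$,
$$\Phi(y)+\Lambda\|y-x\|\le\frac1q\sum_i(\Phi+\ell_i)(y_i)+\frac{2\Lambda}{\sqrt q}.$$
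Each $y_i$ minimizes $\Phi+\ell_i$, so the average on the right is at most $\min_{\mathcal X}(\Phi+\ell)$. ∎

### A.2 Proof of Lemma 2

We use the usual simulation argument for oracle lower bounds; compare [10]. There are $n_0=WM+M$ hidden coordinates. Set
$$\rho=\frac\gamma{7(T+1/\mu)},\qquad\delta=\frac\rho{4n_0(T+1)},\qquad N=\lceil8Tn_0/\delta^2\rceil.$$
Call a vector $w$ *$t$-blind* if $|w_i|\le\delta\|w\|$ for every hidden coordinate $i$ outside $E_t$.

*Blind queries.* Let $c\ne0$ be $t$-blind and let $k>t$. The vector $v_k-v_t$ is supported on hidden coordinates outside $E_t$, and its entries lie in $[-1,1]$. Hence
$$|c^\top(v_k-v_t)|\le n_0\delta\|c\|<(r_t-r_k)\|c\|.$$
So the LOO strictly prefers the index $t$ to $k$, and it selects an index at most $t$.

*Blind plays.* Let $x\in\mathcal K$ be $t$-blind. Write $x=\sum_kp_kv_k+w$, where $p$ is a probability vector and $\|w\|\le\rho$. The coordinate $e_k$ shows that $p_k\le4\delta+\rho\le2\rho$ for $t\le k\le T$. The coordinate $e'_M$ shows that $p_{T+1}\le2\rho/\mu$. Move these weights to $v_0$ and drop $w$. Since $\|v_k\|\le3$,
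$$\operatorname{dist}(x,\mathcal C_t)\le\rho+6\rho(T+1/\mu)\le\gamma.$$

*Simulation.* Fix the learner's random seed and consider a modified run. In round $t$, the feedback is computed from $x_t$ and $E_t$ by the rule in the hypothesis, extended by a constant to points farther than $\gamma$ from $\mathcal C_t$. The LOO in round $t$ considers only indices $k\le t$, so its answer is determined by $c_t$ and $E_{t+1}$. By induction, the modified $x_t$ and $c_t$ are functions of $E_t$.

Given $E_t$, every other hidden coordinate is uniform over a set of at least $N$ coordinates. At most $\delta^{-2}$ entries of a vector $w$ exceed $\delta\|w\|$ in absolute value. So with probability at least $1-2Tn_0/(N\delta^2)\ge3/4$, the modified $x_t$ and $c_t$ are $t$-blind for all $t$.

On this event the true and modified runs coincide. Indeed, suppose they agree before round $t$. Then $x_t$ is both feasible and blind, so it is within $\gamma$ of $\mathcal C_t$ and the feedback agrees. The query $c_t$ is blind, so the LOO answer agrees as well.

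*Regret.* Since $\gamma\|s_t\|\le1/4$, we have $s_t^\top x_t\le1/4$ on this event and $s_t^\top x_t\le5/4$ always. Thus $\mathbb E[f_t(x_t)]\ge-\Gamma/2$, whereas $f_t(u)\le-3\Gamma/4$. The regret averaged over the seed and the labels is at least $\Gamma T/4$, so some choice of labels attains this bound. ∎

### A.3 Proof of Lemma 5

Let $t_0=\lceil\sqrt\kappa\rceil$. As in [6], define
$$\tilde f_t(x)=g_t^\top x+\tfrac12\|x-x_t\|^2,\qquad\tilde F_t=\sum_{i\le t}\tilde f_i.$$
Let $v_t$ be the LOO answer to $\nabla\tilde F_t(x_t)$. Update $x_{t+1}=x_t+\eta_t(v_t-x_t)$, with $\eta_t=\min\{1,(t_0/t)^{2/3}\}$.

Since $I\preceq A\preceq\kappa I$, each $\tilde f_t$ is $3t_0$-Lipschitz on $\mathcal K$ in the Euclidean norm, and
$$f_t(x_t)-f_t(x)\le\tilde f_t(x_t)-\tilde f_t(x)\qquad\text{for all }x\in\mathcal K.$$
Let $x_t^*$ minimize $\tilde F_t$ over $\mathcal K$, and let $\Delta_t=\tilde F_t(x_t)-\tilde F_t(x_t^*)$. The be-the-leader inequality [4] states that $\sum_t\tilde f_t(x_t^*)\le\min_{\mathcal K}\tilde F_T$. Together with strong convexity, it yields
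$$\mathcal R_T\le3t_0\sum_t\|x_t-x_t^*\|,\qquad\|x_t-x_t^*\|\le\min\{2,\sqrt{2\Delta_t/t}\}.$$

The function $\tilde F_t$ is $t$-smooth, so the Frank-Wolfe step gives
$$\tilde F_t(x_{t+1})-\tilde F_t(x_t^*)\le(1-\eta_t)\Delta_t+2t\eta_t^2.$$
Adding $\tilde f_{t+1}$ increases this gap by at most
$$3t_0\|x_{t+1}-x_{t+1}^*\|\le3t_0\sqrt{2\Delta_{t+1}/t}\le\frac{\eta_t}2\Delta_{t+1}+\frac{9t_0^2}{t\eta_t}.$$
For $t\ge t_0$ we therefore have
$$\Big(1-\frac{\eta_t}2\Big)\Delta_{t+1}\le(1-\eta_t)\Delta_t+\frac{\eta_t}2\cdot22\,t_0^{2/3}t^{1/3}.$$
Since $\eta_{t_0}=1$, induction gives $\Delta_t\le22\,t_0^{2/3}t^{1/3}$ for all $t>t_0$. Hence $\mathcal R_T=O(t_0^2+t_0^{4/3}T^{2/3})$, which is $O((\kappa T)^{2/3})$ for $\kappa\le T$. ∎
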